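# On the approximability of first-stage decisions in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adaptive linear optimization with $m$ constraints, $n_1$ first-stage variables, non-negative costs and a non-negative uncertain right hand side. The convex uncertainty set is accessed through a linear optimization oracle. Bertsimas and Goyal compute a first-stage decision whose worst-case cost is $O(\sqrt m)$ times the optimum. We determine, up to a factor $O(\sqrt{\log m})$, the best ratio that a polynomial-time algorithm can achieve in this oracle model. For constraint matrices of arbitrary sign it is $\sqrt m$, even if $n_1=1$. For non-negative matrices it is $\min\{\sqrt m,\ m^{1/3}+(mn_1)^{1/4}\}$. If, in addition, the extreme scenarios are 0/1 vectors, it is $\min\{\sqrt m,\ (mn_1)^{1/4}\}$. Our algorithm is deterministic, and our lower bounds are unconditional query bounds for randomized algorithms.

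The optimal value remains hard to estimate within roughly $\sqrt m$. Thus, with non-negative matrices and few first-stage variables, deciding is polynomially easier than evaluating. For general convex sets the two goals conflict: if the decision is within a factor $R$ of the optimum and a reported upper bound on its cost is within a factor $G$, then $RG=\Omega(m/\log m)$. For non-negative matrices, our algorithm attains this trade-off up to the logarithm.

**Keywords** Robust optimization · Adaptive optimization · Approximation algorithms · Oracle complexity

**Mathematics Subject Classification** 90C17 · 90C47 · 68W25

## 1 Introduction

This paper asks how good a first-stage decision can be found efficiently in a two-stage adaptive problem. Only the first-stage decision has to be fixed in advance, since the best recourse is the solution of a linear program once the uncertainty is revealed. The usual methods obtain this decision by minimizing a tractable upper bound on the worst-case cost. We show that one can sometimes do polynomially better, and we determine by how much.

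We use the model of Bertsimas and Goyal [4]:

$$
z(\mathcal U)=\min_{x\ge0}F(x),\qquad F(x)=c^Tx+Q(x),\qquad Q(x)=\max_{b\in\mathcal U}f(b-Ax), \tag{1}
$$

where

$$
f(v)=\min\{d^Ty \mid By\ge v,\ y\ge0\},
$$

and $f(v)=\infty$ if no such $y$ exists. Here $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $c,d\ge0$, and $\mathcal U\subseteq\mathbb R^m_+$ is compact and convex. We assume that $z=z(\mathcal U)$ is finite.

The data $A,B,c,d$ are explicit. The set $\mathcal U$ is given by an *oracle* which, on a query $w\in\mathbb R^m$, returns a maximizer of $w^Tb$ over $\mathcal U$. This is the only access to $\mathcal U$ that the algorithm of [4] needs. Statements about running time assume rational data and oracle answers of polynomial length.

**Definition 1** (i) An instance is a *covering instance* if $A\ge0$ and $B\ge0$.

(ii) A covering instance is *binary* if $\mathcal U$ is the convex hull of a set of 0/1 vectors and the oracle always returns one of them.

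Covering instances include the fractional versions of two-stage set cover and vertex cover. In such problems there are often far fewer resources than demands, so that $n_1\ll m$.

Affine policies for adaptive robust problems were introduced by Ben-Tal et al. [2]. Bertsimas and Goyal [4] show that they are within a factor $3\sqrt m$ of the optimum when $A\ge0$, and that the exponent is tight for affine policies. For arbitrary $A$, they compute a first-stage decision with $F(x)\le4\sqrt m\,z$ [4, Theorem 6]. They ask whether the gap between this guarantee and the known logarithmic hardness can be reduced.

Later improvements use the structure of $\mathcal U$. Bertsimas and Bidkhori [3], Ben-Tal et al. [1] and Thomä et al. [16] give bounds that depend on its geometry. For an arbitrary set, the bound in [16] is $2\sqrt m+1$. When $B\ge0$, El Housni and Goyal [9] obtain a logarithmic ratio for budgeted sets. El Housni et al. [8] obtain a polylogarithmic ratio when, more generally, $\mathcal U$ is given by polynomially many packing constraints. For integer set cover, polylogarithmic ratios are known for listed scenarios (Dhamdhere et al. [7]) and for scenarios of bounded cardinality (Feige et al. [10], Gupta et al. [13]). For general convex sets, we know of no earlier guarantee that improves on $\sqrt m$ when only $n_1$ is small.

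In stochastic programming, Shmoys and Swamy [14] find near-optimal first-stage decisions without evaluating the objective. Our results give a tight separation of this kind for the robust problem (1).

Let

$$
\varphi=\min\{\sqrt m,\ (mn_1)^{1/4}\},\qquad \Phi=\max\{m^{1/3},\ \varphi\}.
$$

Thus $\Phi$ equals $m^{1/3}$ for $n_1\le m^{1/3}$, then grows as $(mn_1)^{1/4}$, and reaches $\sqrt m$ at $n_1=m$. We prove the following results. The lower bounds are quoted here for algorithms that make polynomially many queries.

1. **(Upper bound)** A deterministic polynomial-time algorithm finds a first-stage decision within a factor $28\Phi$ of the optimum on covering instances, and within $28\varphi$ on binary instances. In contrast, the first-stage decision of an optimal affine policy can lose $\sqrt m/3$ on a binary instance with $n_1=1$.

2. **(Lower bound)** Every algorithm, even a randomized one, loses $\Omega(\Phi/\sqrt{\log m})$ on covering instances and $\Omega(\varphi/\sqrt{\log m})$ on binary instances. The examples are vertex cover problems on bipartite multigraphs.

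3. **(Decisions versus certificates)** Suppose an algorithm for covering instances returns $x$ and a number $V$ with $F(x)\le Rz$ and $F(x)\le V\le Gz$. Then $RG=\Omega(m/\log m)$, even for $n_1=1$. Our algorithm achieves $R=O(\alpha)$ and $G=O(m/\alpha)$ for every $\alpha\in[\Phi,\sqrt m]$. The guarantee of [4] is the endpoint $\alpha=\sqrt m$ of this curve.

4. **(General matrices)** If a single row of $B$ may have negative entries, every algorithm loses $\Omega(\sqrt{m/\log m})$, even for $n_1=1$. In its full generality, [4, Theorem 6] is therefore optimal in the oracle model up to $O(\sqrt{\log m})$.

The lower bounds do not apply to algorithms that read an explicit description of $\mathcal U$.

Several of our tools come from earlier work. Hiding a random set from an oracle is a standard device for set functions (Goemans et al. [11], Svitkina and Fleischer [15]). Lemma 4 is a weighted form of Algorithm $\mathcal A$ in [4]. Running the ellipsoid method with an incomplete separation routine is a familiar technique (Carr et al. [5]), and Feige et al. [10] use approximate separation for robust set cover. The new ingredients are a scenario hidden at two levels, and an analysis that compares our decision with every competitor one column at a time.

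Section 2 gives the example for affine policies. Section 3 proves the lower bound for covering instances, and Sect. 4 treats certificates and general matrices. Section 5 presents the algorithm and determines the dependence on $n_2$.

We write $[k]=\{1,\dots,k\}$, $e$ for the all-ones vector, $e_i$ for a unit vector and $A_j$ for column $j$ of $A$. The positive part $v_+$ and the minimum $u\wedge v$ are taken coordinatewise. The vector $v|_I$ agrees with $v$ on $I$ and is zero elsewhere.

## 2 Suboptimality of the first-stage decision of an affine policy

The large gap example in [4] has $A=0$, so no first-stage decision is at stake there. The following elementary example shows that the affine solution can also decide badly, even if the recourse is re-optimized afterwards.

**Theorem 1** *For every $m=q^2$, there is a binary instance with $n_1=1$ in which the first-stage decision $x$ of every optimal affine solution satisfies $F(x)\ge(\sqrt m/3)\,z$.*

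*Proof* The constraints are $x+y_h\ge b_{hk}$ for $h,k\in[q]$, and the costs are $c=q/3$ and $d=e$. Let $\mathcal U$ be the convex hull of the 0/1 vectors whose support involves at most one value of $h$. Taking $x=0$ gives $z\le1$.

Consider a feasible solution with $y(\cdot)$ affine, and let $t=\max_{b\in\mathcal U}e^Ty(b)$. Some $h$ has $y_h(0)\le t/q$. For this $h$,

$$
t\ \ge\ y_h\Big(\sum_k e_{hk}\Big)=\sum_k y_h(e_{hk})-(q-1)\,y_h(0)\ \ge\ q(1-x)-t.
$$

The affine objective is therefore at least $qx/3+q(1-x)_+/2$. This exceeds $q/3$ unless $x=1$, and the solution $x=1$, $y=0$ attains $q/3$. Hence every optimal affine solution has $x=1$, and $F(1)=q/3$. □

## 3 A lower bound for covering instances

A *$T$-query algorithm* may use randomness and unlimited computation. It makes at most $T\ge1$ oracle queries and returns some $x\ge0$. It has *ratio $R$* on a class of instances if, for every instance and every valid oracle, $F(x)\le Rz$ with probability at least $2/3$. It has *ratios $(R,G)$* if it also returns a number $V$ and, with probability at least $2/3$,

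$$
F(x)\le Rz\qquad\text{and}\qquad F(x)\le V\le Gz .
$$

We always have $R,G\ge1$. Throughout, let $L=\lceil\ln(16T)\rceil$. The instances below have encoding length polynomial in $m$, so $L=O(\log m)$ for a polynomial-time algorithm.

**Theorem 2** *Suppose a $T$-query algorithm has ratio $R$ on all covering instances with at most $m$ rows and at most $n_1$ first-stage variables. Then*

$$
R\ge\frac{\Phi}{448\sqrt L}.
$$

*If it has ratio $R$ only on the binary instances among these, then $R\ge\varphi/(448\sqrt L)$.*

In particular, improving on $\Phi$ by a factor $m^{\varepsilon}$ takes $\exp(\Omega(m^{2\varepsilon}))$ queries.

For positive integers $r,s,g,q$ and a price $\gamma>0$, consider the constraints

$$
x_{tj}+y_{th}\ \ge\ b_{tjhk},\qquad t\in[r],\ j\in[s],\ h\in[g],\ k\in[q], \tag{2}
$$

with $c=\gamma e$ and $d=e$. This is fractional vertex cover on $r$ disjoint copies of $K_{s,g}$, with each edge repeated $q$ times. There are $rsgq$ rows, $rs$ first-stage variables and $rg$ second-stage variables. We call the set of rows containing a given variable $y_{th}$ a *star*.

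We use two uncertainty sets:

$$
\mathcal U^1=\Big\{b\ge0\ \Big|\ \sum_i (b_i-2/q)_+\le L\Big\},
$$

$$
\mathcal U^2=\operatorname{conv}\{b \mid b\text{ is a 0/1 vector supported in at most }7L\text{ stars}\}.
$$

Both are full-dimensional polytopes, and both are closed under decreasing coordinates towards zero. Taking $x=(2/q)e$ for the first and $x=0$ for the second gives

$$
z(\mathcal U^1)\le L+\frac{2\gamma rs}{q},\qquad z(\mathcal U^2)\le7L. \tag{3}
$$

Below, $\mathcal U^0$ denotes either $\mathcal U^1$ with arbitrary parameters, or $\mathcal U^2$ with $q=g$ and $r\le sL$.

The hidden scenario is chosen at two levels. Pick $j_t\in[s]$ for each $t$, and $k_{th}\in[q]$ for each pair $(t,h)$, all uniformly and independently. Let $\chi$ be the indicator vector of the rows $(t,j_t,h,k_{th})$, and let

$$
\mathcal U^\chi=\operatorname{conv}(\mathcal U^0\cup\{\chi\}).
$$

Write $F_\chi$ for the objective in (1) with uncertainty set $\mathcal U^\chi$. Then

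$$
z(\mathcal U^\chi)\le z(\mathcal U^0)+\gamma r,\qquad F_\chi(x)\ge g\sum_{t=1}^r(1-x_{tj_t}). \tag{4}
$$

The first inequality holds because adding one to each $x_{tj_t}$ covers $\chi$, and $f$ is convex. The second holds because scenario $\chi$ forces $y_{th}\ge1-x_{tj_t}$ for all $t,h$.

We first show that a fixed query is unlikely to expose $\chi$.

**Lemma 1** *For every vector $w$,*

$$
\Pr\Big[w^T\chi>\max_{b\in\mathcal U^0}w^Tb\Big]\le2\exp(-L).
$$

*Proof* Replacing $w$ by $w_+$ preserves the maximum and does not decrease $w^T\chi$. So assume $w\ge0$.

If $X$ is a sum of independent random variables in $[0,M]$, then

$$
\Pr[X>2\,\mathbb EX+LM]\le\exp(-L). \tag{5}
$$

For $M>0$ this follows from $\mathbb E\exp(X/M)\le\exp(2\,\mathbb EX/M)$ and Markov's inequality. For $M=0$ it is trivial.

Let $W_{tj}=\frac1q\sum_{h,k}w_{tjhk}$. Conditioning on $j_1,\dots,j_r$ and applying (5), we find that with probability at least $1-\exp(-L)$,

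$$
w^T\chi\le L\max_iw_i+2\sum_tW_{tj_t}. \tag{6}
$$

*Case 1* ($\mathcal U^0=\mathcal U^1$). The right side of (6) is at most $L\max_iw_i+(2/q)e^Tw$. This equals $w^Tb$ for a point of the form $b=Le_i+(2/q)e$, which lies in $\mathcal U^1$.

*Case 2* ($\mathcal U^0=\mathcal U^2$). If there are at most $7L$ stars, then $\chi\in\mathcal U^2$. Otherwise, let $C_{th}$ be the total weight of star $(t,h)$, and let $\lambda$ be the $7L$-th largest of these weights. Then

$$
\max_{b\in\mathcal U^2}w^Tb=7L\lambda+\sum_{t,h}(C_{th}-\lambda)_+ .
$$

Obtain $w'$ from $w$ by scaling down each star of weight above $\lambda$ until its weight is $\lambda$. Since $\chi\le e$,

$$
w^T\chi\le w'^T\chi+\sum_{t,h}(C_{th}-\lambda)_+ .
$$

It remains to bound $w'^T\chi$ by $7L\lambda$. Every entry of $w'$ is at most $\lambda$. The corresponding quantities $W'_{tj}$ satisfy $\sum_jW'_{tj}\le g\lambda/q=\lambda$ for each $t$. Hence the variables $W'_{tj_t}$ are independent, lie in $[0,\lambda]$, and have total expectation at most $r\lambda/s\le L\lambda$.

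By (5), their sum is at most $3L\lambda$ with probability at least $1-\exp(-L)$. Together with (6) for $w'$, this gives $w'^T\chi\le7L\lambda$ with probability at least $1-2\exp(-L)$. □

Fix an oracle for $\mathcal U^0$ that returns extreme points. The oracle for $\mathcal U^\chi$ gives the same answer unless $\chi$ is strictly better, in which case it returns $\chi$.

Run a $T$-query algorithm on $\mathcal U^0$ and on $\mathcal U^\chi$ with the same random bits. The queries of the first run are independent of $\chi$. If $\chi$ is strictly better for none of them, the second run repeats the first. Lemma 1 therefore gives

$$
\Pr[\text{the two runs coincide}]\ge1-2T\exp(-L)\ge\frac78. \tag{7}
$$

The same bound holds for a separation oracle, by applying Lemma 1 to the normals of the hyperplanes returned for $\mathcal U^0$.

The algorithm must now either insure against a scenario that may not exist, or remain exposed to it.

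**Lemma 2** *Let $z_0\ge z(\mathcal U^0)$. Suppose a $T$-query algorithm has ratio $R<\gamma rs/(16z_0)$ on the instances (2) with uncertainty sets $\mathcal U^0$ and $\mathcal U^\chi$, for all $\chi$. Then*

$$
R\ge\frac{gr}{2(z_0+\gamma r)}.
$$

*If it has ratios $(R,G)$ on these instances, then also $G\ge gr/(2z_0)$.*

*Proof* Let $x$ be the output of the run on $\mathcal U^0$. It is independent of $\chi$. By Markov's inequality, with probability at least $7/8$,

$$
\sum_tx_{tj_t}\le\frac{8\,e^Tx}{s}. \tag{8}
$$

Since $\frac13+\frac13+\frac18+\frac18<1$, there is an outcome in which both runs meet their guarantees, the runs coincide, and (8) holds.

In this outcome, $\gamma e^Tx\le Rz_0<\gamma rs/16$. Thus (8) gives $\sum_tx_{tj_t}<r/2$, and (4) yields

$$
\frac{gr}2\le F_\chi(x)\le R(z_0+\gamma r).
$$

If the algorithm also returns $V$, then $F_\chi(x)\le V$ by the guarantee of the second run, and $V\le Gz_0$ by that of the first. □

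We next balance the two alternatives.

**Lemma 3** *Let $\rho$ and $n_1$ be positive integers. Every $T$-query algorithm has ratio at least $\rho/112$ on each of the following classes:*

1. *covering instances with at most $2\rho^3L$ rows;*
2. *binary instances with at most $\max\{8\rho^4L^2/n_1,\ 4\rho^2L\}$ rows.*

*In both cases it suffices to consider instances (2) with at most $n_1$ first-stage variables and at most $2L\max\{\rho,\rho^2/n_1\}$ second-stage variables.*

*Proof* Set

$$
s=\min\{n_1,\rho\},\qquad r=\min\{\lfloor n_1/s\rfloor,\ sL\},\qquad g=\Big\lceil\frac{\rho^2L}{rs}\Big\rceil,\qquad\gamma=\frac{\rho L}{rs}.
$$

If $n_1\le\rho$, then $rs=n_1$. Otherwise $rs=\min\{\rho\lfloor n_1/\rho\rfloor,\rho^2L\}$. In both cases,

$$
\min\{n_1/2,\ \rho^2L\}\le rs\le\min\{n_1,\ \rho^2L\},\qquad \rho^2L\le rsg\le2\rho^2L. \tag{9}
$$

In particular $rg\le2\rho^2L/s$, which is the stated bound on the number of second-stage variables.

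For the first class, use $\mathcal U^1$ with $q=\rho$. By (9), there are at most $2\rho^3L$ rows. For the second class, use $\mathcal U^2$ with $q=g$, which is allowed since $r\le sL$. These instances are binary. They have $(rsg)^2/(rs)$ rows, and (9) bounds this number as claimed.

By (3), we may take $z_0=7L$ in both cases. If $R<\gamma rs/(16z_0)=\rho/112$, then Lemma 2 gives

$$
R\ge\frac{\rho^2L/s}{2(7L+\rho L/s)}\ge\frac\rho{16},
$$

where the last step uses $s\le\rho$. This is a contradiction. □

*Proof of Theorem 2* For $\rho=\lfloor\varphi/(2\sqrt L)\rfloor$, the second class in Lemma 3 has at most $m$ rows. If $\rho\ge1$, then $\rho\ge\varphi/(4\sqrt L)$, and so $R\ge\varphi/(448\sqrt L)$. If $\rho=0$, the same bound follows from $R\ge1$.

For $\rho=\lfloor m^{1/3}/(2\sqrt L)\rfloor$, the first class has at most $m$ rows. The same reasoning gives $R\ge m^{1/3}/(448\sqrt L)$ on covering instances. Since binary instances are covering instances, both bounds apply to that class. □

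## 4 Lower bounds for certified costs and for general matrices

The methods of [1, 3, 4, 16] return a decision together with an upper bound on its cost, and their guarantees apply to that bound. We show that a good bound of this kind forces a bad decision.

**Theorem 3** *If a $T$-query algorithm has ratios $(R,G)$ on all covering instances with at most $m$ rows and one first-stage variable, then*

$$
RG\ge\frac{m}{588L}.
$$

*Proof* Let $q=\lfloor48R\rfloor+1\le49R$. If $q>m$, then $R>m/49$ and we are done. Otherwise use (2) and $\mathcal U^1$ with

$$
r=s=1,\qquad g=\lfloor m/q\rfloor,\qquad\gamma=qL.
$$

By (3), we may take $z_0=3L$. Since $R<q/48=\gamma/(16z_0)$, Lemma 2 gives

$$
G\ge\frac g{6L}\ge\frac m{12qL}\ge\frac m{588RL}. \qquad\square
$$

Thus any polynomial-time oracle method that certifies a factor $O(\sqrt m)$ must sometimes return a decision that really loses $\Omega(\sqrt m/\log m)$. Section 5 achieves $O(m^{1/3})$ on the same class of instances.

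We next consider the optimal value and matrices with negative entries. Part (i) below is a direct hidden-set argument in the manner of [11, 15].

**Theorem 4** *Let $m\ge2$, and consider instances with at most $m$ rows.*

*(i) Suppose a $T$-query algorithm returns a number $V\in[z,Gz]$ with probability at least $2/3$ on every covering instance with $A=0$. Then $G=\Omega(\sqrt{m/L})$. If it does so only on the binary ones, then $G=\Omega(\sqrt m/L)$.*

*(ii) Suppose a $T$-query algorithm has ratio $R$ on all instances in which $n_1=1$, $A\ge0$, and only one row of $B$ has negative entries. Then $R=\Omega(\sqrt{m/L})$.*

*Proof* (i) Let $q=\lfloor\sqrt{(m-1)/L}\rfloor$. We may assume $q\ge1$, as otherwise the bounds of order $\sqrt{m/L}$ are trivial. Take $r=s=1$ and $g=qL$ in (2), and replace $A$ by zero. Then

$$
z(\mathcal U^1)\le L+2g/q=3L,\qquad z(\mathcal U^\chi)\ge g=qL.
$$

By (7), there is an outcome in which both runs succeed and return the same $V$. Hence $G\ge q/3$. For binary instances, use instead $\mathcal U^2$ with $q=g=\lfloor\sqrt m\rfloor$. The same argument gives $G\ge g/(7L)$.

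(ii) Start from the instances built on $\mathcal U^1$ in part (i). Add the row

$$
x-\sum_hy_{1h}\ge b_0,
$$

where $b_0\in[0,1]$ varies independently of the other coordinates, and set $c=1$ and $d=0$. There are $q^2L+1\le m$ rows.

If $z'$ was the optimal value before this change, then now $F(x)=x$ for $x\ge1+z'$, and $F(x)=\infty$ otherwise. When both runs succeed and coincide, their output satisfies $qL\le x\le R(3L+1)$. Hence $R\ge q/4$. □

## 5 Performance guarantee when $A\ge0$ and $B\ge0$

We now match Theorems 2 and 3 up to their logarithmic factors.

**Theorem 5** *There is a deterministic polynomial-time algorithm that, given a covering instance and an integer $\alpha\ge2$, returns $\hat x\ge0$ and a number $V$ with the following properties.*

*(a) $F(\hat x)\le V\le(12\alpha+4m/\alpha)\,z$.*

*(b) If $\alpha^4\ge mn_1$, and either $\alpha^3\ge m$ or the instance is binary, then $F(\hat x)\le12\alpha z$.*

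*In particular, it achieves ratio $28\Phi$ on covering instances and $28\varphi$ on binary instances.*

By Theorem 4(i), we cannot prove (b) by computing an upper bound on $F(\hat x)$ that is close to $z$. Instead we show that

$$
Q(\hat x)\le Q(x)+4\alpha\,c^Tx\qquad\text{for every }x\ge0. \tag{10}
$$

The idea is to make every first-stage column replaceable. Whatever residual demand a competitor covers with that column, we can cover in the second stage at $4\alpha$ times the price. The algorithm may overlook an expensive scenario, but (10) shows that the optimum must then be expensive too.

We first normalize the instance. With $m$ queries, find $\beta^i\in\operatorname{argmax}\{b_i\mid b\in\mathcal U\}$ for each $i$. Delete the rows with $\beta^i_i=0$.

If a variable of either stage has zero cost, use it to cover completely all rows in which its coefficient is positive, and delete those rows. Its column is then zero, and we may reset its cost to one. These steps preserve $z$, and any solution of the reduced instance extends to the original one at no greater cost. If no rows remain, we are done. Reducing the number of rows preserves the hypotheses of (b) and strengthens (a), so we continue to call this number $m$.

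After scaling rows and columns, we have

$$
c=e,\qquad d=e,\qquad\mathcal U\subseteq[0,1]^m,\qquad\beta^i_i=1\quad(i\in[m]).
$$

A binary instance remains binary. Let $\sigma_i>0$ be the largest entry in row $i$ of $[A\ B]$, and let $Z_0=\max_i1/\sigma_i$. Covering row $i$ alone costs $1/\sigma_i$, so

$$
Z_0\le z\le mZ_0. \tag{11}
$$

The function $f$ is monotone, subadditive and positively homogeneous. Since $B\ge0$, it also satisfies $f(v)=f(v_+)$.

The following greedy procedure will be applied both to the columns of $A$ and to $\mathcal U$.

**Lemma 4** *Let $P\subseteq\mathbb R^m_+$ be a compact set with a linear optimization oracle. Let $p>0$, let $\theta\ge0$ have support $S$, and let $\tau_i>0$ for $i\in S$. With at most $m+1$ queries, one can find a set $J\subseteq S$ and a combination $v=\sum_k\lambda_ku^k$ of oracle answers, with $\lambda_k\ge0$ and $\sum_k\lambda_k\le p$, such that*

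$$
v_i\ge\tau_i\quad(i\in S\setminus J),\qquad\sum_{i\in J}\frac{\theta_ib_i}{\tau_i}\le\frac{e^T\theta}{p}\quad(b\in P).
$$

*Proof* Start with $v=0$. In each step, let $J=\{i\in S\mid v_i<\tau_i\}$, and ask for a maximizer $u$ of

$$
\ell(b)=\sum_{i\in J}\theta_ib_i/\tau_i .
$$

Stop if $\ell(u)\le e^T\theta/p$. Otherwise add $\lambda u$ to $v$, where

$$
\lambda=\min\{(\tau_i-v_i)/u_i\mid i\in J,\ u_i>0\}.
$$

Each such step removes an index from $J$, so there are at most $m$ of them. It also raises the potential $\sum_{i\in S}\theta_i\min\{1,v_i/\tau_i\}$ by $\lambda\ell(u)>\lambda e^T\theta/p$. The potential never exceeds $e^T\theta$, so the step lengths sum to at most $p$. □

The step lengths solve a triangular linear system whose coefficients are oracle answers. They therefore have polynomial encoding length.

Fix a guess $Z>0$ for the optimal value. Apply Lemma 4 to the set of columns of $A$, with $\theta=\tau=e$ and $p=\alpha Z$. This gives $x^0\ge0$ and $I^0\subseteq[m]$ such that

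$$
e^Tx^0\le\alpha Z,\qquad(Ax^0)_i\ge1\quad(i\notin I^0),\qquad\sum_{i\in I^0}A_{ij}\le\frac m{\alpha Z}\quad(j\in[n_1]). \tag{12}
$$

Let $\xi=\alpha Z/n_1$. We submit a candidate $\bar x\ge0$ to the following test.

> **Test of $\bar x$ for the guess $Z$**
>
> 1. Let $a=A\bar x$ and $I=\{i\in I^0\mid a_i<1/2\}$.
> 2. Let $\theta^0=e|_I$ and $p_0=\alpha$. For $j\in[n_1]$, let $\theta^j=\xi A_j|_I$ and $p_j=m/\alpha^2$.
> 3. For each $j=0,\dots,n_1$, apply Lemma 4 to $\mathcal U$ with $\theta=\theta^j$, $\tau=\alpha a+\theta^j$ and $p=p_j$.
> 4. Accept $\bar x$ if $e^T\bar x\le2Z$ and $f(u-a)\le Z$ for every $u$ among $\beta^1,\dots,\beta^m$ and the oracle answers obtained in Step 3.

By (12),

$$
e^T\theta^0\le m,\qquad e^T\theta^j\le m/n_1\quad(j\in[n_1]). \tag{13}
$$

The scenarios in the test depend on the candidate. We can nevertheless find a candidate that passes its own test.

**Lemma 5** *In polynomial time, one can either find an accepted $\bar x$ or conclude that $z>Z$.*

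*Proof* Consider the compact convex set

$$
K=\{x\ge0\mid e^Tx\le2Z,\ Q(x)\le Z\},
$$

which lies in the ball of radius $2Z$ about the origin. Suppose $z\le Z$, and let $x^*$ be optimal. Since $A\ge0$, the set $K$ contains the cube $x^*+[0,Z/n_1]^{n_1}$.

Any point $\bar x$ that is not accepted can be separated from $K$. This is clear if $\bar x\not\ge0$ or $e^T\bar x>2Z$. Otherwise the test has produced $u\in\mathcal U$ with $f(u-A\bar x)>Z$. Linear programming duality then gives $w\ge0$ with

$$
B^Tw\le e,\qquad w^T(u-A\bar x)>Z .
$$

This includes the case $f(u-A\bar x)=\infty$, in which the dual is feasible and unbounded. Every $x\in K$ satisfies $w^T(u-Ax)\le Z$. We thus obtain a separating hyperplane or, if $A^Tw=0$, a proof that $K$ is empty.

We now use the central-cut ellipsoid method [12, Sect. 3.2], or bisection if $n_1=1$. Started from a ball containing $K$, and supplied with a separating hyperplane at each center, it encloses $K$ in an ellipsoid of any prescribed volume $\varepsilon$. Its running time is polynomial in the dimension and in the encoding lengths of the radius, of $\varepsilon$ and of the hyperplanes.

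Take $\varepsilon=\frac12(Z/n_1)^{n_1}$, and stop as soon as a center is accepted. If none is accepted, then $K$ contains no cube of side $Z/n_1$, and so $z>Z$. □

The test involves only polynomially many scenarios. The next lemma turns it into a statement about all of them.

**Lemma 6** *Let $\bar x$ be accepted and let $j\in\{0,\dots,n_1\}$. Suppose that $p_j\le\alpha$ or that the instance is binary. Then for every $b\in\mathcal U$,*

$$
f\big((b-\alpha a)_+\wedge\theta^j\big)\le2Z\Big(p_j+\frac{e^T\theta^j}{p_j}\Big).
$$

*Proof* Let $\theta,\tau,S,J$ and $v=\sum_k\lambda_ku^k$ belong to the $j$th application of Lemma 4 in Step 3. Put $\eta=(b-\alpha a)_+\wedge\theta$. This vector is supported in $S\subseteq I$. We bound its parts on $J$ and on $S\setminus J$ separately.

For $i\in I$ we have $(\beta^i-a)_+\ge e_i/2$, so acceptance implies $f(e_i)\le2Z$. We also have $\eta_i\le\theta_ib_i/\tau_i$ for $i\in S$. This is clear if $b_i\ge\tau_i$, and otherwise it follows from

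$$
b_i-\alpha a_i\le b_i-\alpha a_i\frac{b_i}{\tau_i}=\frac{\theta_ib_i}{\tau_i}.
$$

Therefore, by Lemma 4,

$$
f(\eta|_J)\le2Z\sum_{i\in J}\frac{\theta_ib_i}{\tau_i}\le2Z\,\frac{e^T\theta}{p_j}. \tag{14}
$$

Now let $i\in S\setminus J$, so that $v_i\ge\alpha a_i+\theta_i$. If $p_j\le\alpha$, then $\sum_k\lambda_k\le\alpha$ and

$$
\eta_i\le\theta_i\le v_i-\alpha a_i\le\sum_k\lambda_k(u^k_i-a_i).
$$

If the instance is binary, then $u^k_i\le2(u^k_i-a_i)_+$ because $a_i<1/2$. Hence

$$
\eta_i\le v_i\le2\sum_k\lambda_k(u^k_i-a_i)_+ .
$$

In both cases $\eta|_{S\setminus J}\le2\sum_k\lambda_k(u^k-a)_+$. Acceptance then gives $f(\eta|_{S\setminus J})\le2p_jZ$. Adding (14) completes the proof. □

*Proof of Theorem 5* Apply Lemma 5 for $Z=Z_0,2Z_0,4Z_0,\dots$ until some $\bar x$ is accepted. By (11), this takes at most $1+\lceil\log_2m\rceil$ guesses. The final guess satisfies $Z\le2z$, because either $Z=Z_0$ or the guess $Z/2$ failed. The algorithm returns

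$$
\hat x=\alpha\bar x+x^0+\xi e,\qquad V=6\alpha Z+\frac{2mZ}\alpha .
$$

The first-stage cost satisfies

$$
e^T\hat x\le2\alpha Z+\alpha Z+\alpha Z=4\alpha Z\le8\alpha z. \tag{15}
$$

Fix $b\in\mathcal U$, and let

$$
\hat b=(b-A\hat x)_+,\qquad\bar b=(b-\alpha a)_+ .
$$

Then $\hat b\le\bar b\le e$. Moreover, $\hat b$ vanishes outside $I$, since each row outside $I$ has $(Ax^0)_i\ge1$ or $\alpha a_i\ge1$.

(a) We have $\hat b\le\bar b\wedge\theta^0$. Lemma 6 with $j=0$, together with (13), gives $Q(\hat x)\le2Z(\alpha+m/\alpha)$. By (15), $F(\hat x)\le V$. The upper bound on $V$ follows from $Z\le2z$.

(b) The hypotheses make Lemma 6 applicable to every $j\in[n_1]$, since $\alpha^3\ge m$ means $p_j\le\alpha$. Hence

$$
\frac1\xi\,f(\bar b\wedge\theta^j)\le\frac{2n_1}{\alpha}\Big(\frac m{\alpha^2}+\frac{\alpha^2}{n_1}\Big)=\frac{2mn_1}{\alpha^3}+2\alpha\le4\alpha, \tag{16}
$$

where the first inequality uses (13) and the last uses $\alpha^4\ge mn_1$.

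Consider any competitor $x\ge0$, and let $N=\{j\mid x_j>\xi\}$. Since $\hat x\ge\xi e$ and $A\ge0$,

$$
Ax\le A\hat x+\sum_{j\in N}x_jA_j .
$$

As $\hat b$ vanishes outside $I$, it follows that

$$
\hat b\le(b-Ax)_++\sum_{j\in N}\frac{x_j}{\xi}\,\theta^j .
$$

We also know that $\hat b\le\bar b$. For non-negative numbers, $\min\{s,\sum_kt_k\}\le\sum_k\min\{s,t_k\}$, and $\min\{s,\kappa t\}\le\kappa\min\{s,t\}$ whenever $\kappa\ge1$. Applying these facts in each coordinate gives

$$
\hat b\le(b-Ax)_++\sum_{j\in N}\frac{x_j}{\xi}\,(\bar b\wedge\theta^j). \tag{17}
$$

Applying $f$ to (17) and using (16), we get $f(\hat b)\le Q(x)+4\alpha e^Tx$. Since $b$ was arbitrary, this proves (10). For an optimal $x^*$, inequalities (10) and (15) yield

$$
F(\hat x)\le8\alpha z+Q(x^*)+4\alpha e^Tx^*\le12\alpha z .
$$

For the last assertion, choose $\alpha=\max\{2,\lceil\Phi\rceil\}\le2\Phi$. If $n_1\le m$, part (b) gives ratio $24\Phi$. If $n_1>m$, then $\Phi=\sqrt m$, and part (a) gives ratio $28\Phi$. For binary instances, replace $\Phi$ by $\varphi$. □

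### 5.1 Performance bound when the number of second-stage variables is small

We can also determine the dependence on $n_2$. Let

$$
\Psi=\min\{n_2,\ \sqrt{n_1n_2}\}.
$$

**Theorem 6** *Consider covering instances with at most $m$ rows, $n_1$ first-stage variables and $n_2$ second-stage variables. Ratio $O(\min\{\Phi,\Psi\})$ is achievable in deterministic polynomial time, and every $T$-query algorithm has ratio at least $\min\{\Phi,\Psi\}/(448L)$. For binary instances, both statements hold with $\varphi$ in place of $\Phi$.*

*Proof* For the lower bound, repeat the proof of Theorem 2 with

$$
\rho=\Big\lfloor\frac{\min\{\varphi,\Psi\}}{2L}\Big\rfloor\qquad\text{and}\qquad\rho=\Big\lfloor\frac{\min\{m^{1/3},\Psi\}}{2L}\Big\rfloor .
$$

These values are no larger than before, so there are still at most $m$ rows. They also satisfy $2L\max\{\rho,\rho^2/n_1\}\le n_2$.

For the upper bound, by Theorem 5 it suffices to achieve $O(\Psi)$. Normalize as before and solve the linear program

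$$
Z=\min_{x\ge0}\Big(e^Tx+\max_{i\in[m]}f(\beta^i-Ax)\Big)\le z .
$$

Let $\bar x$ be its solution. For each row $i$, we have $Z\max_hB_{ih}\ge1-(A\bar x)_i$. Thus $y=Ze$ is a feasible recourse in every scenario. It follows that $Q(\bar x)\le n_2Z$ and $F(\bar x)\le(n_2+1)z$. This settles the case $n_2\le n_1$.

If $n_1<n_2$, let $\kappa=\lceil\sqrt{n_2/n_1}\rceil$ and $\hat x=\bar x+\kappa Ze$. Then $e^T\hat x\le3\sqrt{n_1n_2}\,z$. If $z\le\kappa Z$, then $\hat x$ dominates an optimal first-stage decision, so $Q(\hat x)\le z$. Otherwise

$$
Q(\hat x)\le n_2Z<\frac{n_2z}{\kappa}\le\sqrt{n_1n_2}\,z .
$$

In both cases $F(\hat x)\le4\Psi z$. □

**Corollary 1** *Consider two-stage robust set cover with $m\ge2$ elements and $n\ge2$ sets. Each set has its own first-stage and second-stage prices, and the scenario family is given by an oracle that returns a scenario of maximum weight. For both the fractional and the integer problem, the best ratio achievable in polynomial time is*

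$$
\min\{n,\ (mn)^{1/4},\ \sqrt m\},
$$

*up to a factor polylogarithmic in $m$.*

*Proof* The fractional problem is a binary instance with $A=B$. For $n_1=n_2=n$, the displayed quantity is $\min\{\varphi,\Psi\}$, so Theorem 6 gives the fractional upper bound.

For the integer problem we round as in [14]. The elements with $(A\hat x)_i\ge1/2$ are fractionally covered by $2\hat x$. The other elements of any scenario are fractionally covered by twice its recourse. The greedy algorithm costs at most $1+\ln m$ times any fractional cover [6]. Applying it in each stage loses a factor $2(1+\ln m)$.

For the lower bound, take the binary instances of Theorem 6 with $n_1=n_2=\lfloor n/2\rfloor$, and offer every vertex in both stages. A vertex $(t,h)$ costs one in either stage. A vertex $(t,j)$ costs $\gamma$ in the first stage and $\max\{g,\gamma\}$ in the second.

The added options never help. An early purchase of $(t,h)$ can be postponed, and a late purchase of $(t,j)$ can be replaced by its $g$ neighbors, at no extra cost. So the fractional lower bound carries over.

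The solutions that bound $z(\mathcal U^2)$ and $z(\mathcal U^\chi)$ by $7L$ and $7L+\gamma r$ are integral on 0/1 scenarios. Integer recourse costs at least as much as fractional recourse. The proofs of Lemmas 2 and 3 therefore apply to the integer problem as well. □

## 6 Conclusions

When the uncertainty set is accessed by linear optimization, the $O(\sqrt m)$ guarantee of Bertsimas and Goyal is optimal up to $O(\sqrt{\log m})$ for general constraint matrices. For non-negative matrices it remains nearly optimal as an estimate of the value. As a guarantee for the decision, however, it improves to $\min\{\sqrt m,\ m^{1/3}+(mn_1)^{1/4}\}$, and this is optimal up to $O(\sqrt{\log m})$. The term $m^{1/3}$ is caused by fractional scenarios and disappears for binary instances. For general convex sets, any polynomial improvement in the decision forces a corresponding loss in the cost that can be certified for it.

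Our lower bounds are about queries, and they do not settle the complexity of (1) for explicitly described uncertainty sets. Within the oracle model, we have not closed the logarithmic gaps. We have also not determined the dependence on $n_1$ when $B\ge0$ but $A$ has entries of both signs. Finally, it would be interesting to know whether a similar separation between deciding and evaluating holds with more than two stages.
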